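# Robust Without Recovery: Optimal Worst-Group Risk in Linear Time from Class-Conditional Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers often fail on unlabeled subclasses. The usual remedy is to recover the subclasses and then minimize the worst-group loss. Chen et al. (2022) observed that recovery and robustness can diverge, and left the reason open. We prove that they are different computational problems. Let each class be a mixture of at most $k$ Gaussian subclasses in $\mathbb R^D$, with unknown bounded means and covariances and no separation. For any convex Lipschitz loss, we find a linear classifier within $\epsilon$ of the optimal worst-group risk from $O(D\epsilon^{-8k-2})$ class-labeled samples, in time linear in the size of the data. The dependence on $D$ is optimal, and the exponent of $\epsilon$ is within an additive 6 of optimal. The key fact is that a class-conditional autoencoder built on the classifier's own outputs determines the update that true subclass labels would give. In the same model, statistical query algorithms incur cost $D^{\Omega(k)}$ to recover subclasses better than chance, or to learn an $o(D)$-dimensional representation that transfers to them.

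## 1 Introduction

A labeled class usually contains several unlabeled subclasses, and a model with low average loss may fail on one of them. Given subclass labels, GroupDRO [3] minimizes the loss of the worst subclass. Without them, a standard pipeline learns a representation, clusters it, and passes the clusters to GroupDRO [1, 2].

Chen et al. [1] improve this pipeline with representations that preserve subclasses, which they evaluate by coarse-to-fine transfer and worst-group robustness. One of their findings does not fit the pipeline's logic. On CelebA, their method recovers the underperforming subgroup with an F1 score of only 24.8. It nevertheless reaches 89.4% worst-group accuracy, against 88.9% for GroupDRO with the true labels. They identify this mismatch as a question for further work.

The existing guarantee for the pipeline also goes through recovery. Sohoni et al. [2] assume Gaussian subclasses and begin by learning the whole mixture. In dimension $D$, that step needs order $D^2$ samples [4]. With $k$ subclasses it can be done in time $D^{O(k)}$ [6], and statistical query algorithms cannot avoid such an exponent [5]. Does worst-group robustness inherit this cost?

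We show that it does not. There are two challenges.

**Challenge 1: Isolating Subclasses.** A classifier's outputs form a low-dimensional mixture, but its components can overlap at many scales. We prove that $O(k)$ moments control every isolated group of components, with an error linear in the moment error (Theorem 1).

**Challenge 2: Differentiating a Hidden Objective.** The output distribution reveals the value of the worst-group risk. Optimizing from values alone generally requires precision polynomially small in $D$ [22], which would again cost $D^{\Omega(k)}$ samples. We obtain gradients from a class-conditional autoencoder, one of the mechanisms proposed in [1]. Any mixture that reproduces the autoencoder's moments yields a valid GroupDRO update, even if its subclasses are wrong (Theorem 2).

**Consequences.** These tools separate the two goals of [1].

- **Worst-group robustness is tractable.** For fixed $k$ and accuracy, it takes $O(D)$ samples and $O(D^2)$ time, with no subclass labels (Theorem 3, our main result).
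- **Coarse-to-fine transfer is hard.** In the same model, beating chance with a compressed representation has statistical query cost $\Omega(D^{k/2})$ (Theorem 4).

## 2 Background

Section 2.1 gives the data model and the two tasks. Section 2.2 defines the autoencoder, and Section 2.3 defines the geometry in which we compare subclasses.

### 2.1 Data Setup

There are $K$ classes. Class $y$ has a set $S_y$ of latent subclasses and input distribution
$$P_y=\sum_{z\in S_y}p_zP_z,\qquad P_z=\mathcal N(\mu_z,\Sigma_z)\ \text{ on }\mathbb R^D .$$
As in [2], the input may be the output of a frozen feature map. The model $P$ is **admissible** if
$$|S_y|\le k,\qquad p_z\ge p,\qquad |\mu_z|\le1,\qquad 0\preceq\Sigma_z\preceq I .$$
Covariances may be unequal or singular, and subclasses may overlap arbitrarily. The learner knows $k$ and $p$ and draws samples from each $P_y$. It never sees $z$.

**Worst-Group Robustness.** A classifier is a matrix in $\mathcal W=\{W\in\mathbb R^{d\times D}:\|W\|_F\le1\}$, typically with $d=K$ or $d=1$. Each class has a 1-Lipschitz loss $\ell_y:\mathbb R^d\to\mathbb R$. Define
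$$R_z(W)=\mathbb E_{x\sim P_z}\,\ell_y(Wx)\quad(z\in S_y),\qquad R(W)=\max_zR_z(W).$$
Other norm bounds and Lipschitz constants reduce to this case by scaling, so cross-entropy and hinge losses are covered.

**Coarse-to-Fine Transfer.** An encoder $f$ is learned from class labels. Within a class, a *probe* then predicts the subclass as $\arg\max_z(v_z\cdot f(x)+\beta_z)$, with ties broken by index. The mean classifier of [1] is one such probe.

Unless stated otherwise, the constants $C,c>0$ depend only on $k,d,K$. We charge unit cost for real arithmetic, scalar random draws, and evaluations of $\ell_y$ and $\nabla\ell_y$.

### 2.2 A Class-Conditional Autoencoder

We use the classifier itself as the encoder and call $Wx$ the *code*. Within each class, consider the least-squares polynomial decoder of degree $4k-1$ that reconstructs $x$ from the code. We need only the following **autoencoder moments**:
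$$a_{y,\alpha}=\mathbb E_{P_y}[(Wx)^\alpha]\in\mathbb R,\qquad b_{y,\alpha}=\mathbb E_{P_y}[(Wx)^\alpha x]\in\mathbb R^D,\qquad|\alpha|\le4k-1 .$$
Here $\alpha\in\mathbb N^d$ is a multi-index. The vectors $b_{y,\alpha}$ are the right-hand sides of the decoder's normal equations. Altogether these are $O(D)$ numbers. For two models, put
$$\Delta_W(P,\hat P)=\max_{y,\alpha}\max\{|a_{y,\alpha}-\hat a_{y,\alpha}|,\ |b_{y,\alpha}-\hat b_{y,\alpha}|\}.$$

### 2.3 Geometry of the Code

A **node** is a pair $\theta=(m,V)$ with $m\in\mathbb R^d$ and $V$ a real symmetric matrix. Subclass $z$ has node $\theta_z=(W\mu_z,W\Sigma_zW^\top)$. Define
$$q_\theta(t)=m\cdot t+\tfrac12t^\top Vt,\qquad \rho(\theta,\theta')=\max\{|m-m'|,\ \|V-V'\|_{\rm op}^{1/2}\}.$$
The metric $\rho$ is translation invariant, and replacing $t$ by $t/\lambda$ divides all distances by $\lambda$. Subclass nodes lie in the unit ball $\rho(\theta,0)\le1$.

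We write $\varphi_{m,V}$ for the Gaussian density and $\zeta$ for an independent standard Gaussian.

## 3 Isolating Subclasses from Moments

In Section 3.1, we express differences between autoencoder moments as Taylor coefficients of Gaussian sums. In Section 3.2, we show that these coefficients control each isolated part of a sum. Proofs are deferred to Appendix C.

### 3.1 Gaussian Sums

**Definition 1.** Fix $N\ge1$ and $r\in\{0,1\}$, and let $\nu=2N-2+r$. A *Gaussian sum* is an expression
$$F(t)=\sum_jQ_j(t)e^{q_{\theta_j}(t)},\qquad t\in\mathbb C^d,$$
with at most $N$ terms, where each $Q_j$ is a real polynomial of degree at most $r$. Let $[F]_l$ be the largest modulus of its Taylor coefficients at $0$ of total degree at most $l$. For a set $A$ of terms, let $F_A$ be their sum. The set $A$ is *$g$-isolated* if $\rho(\theta_i,\theta_j)\ge g$ whenever $i\in A$ and $j\notin A$.

The two values of $r$ correspond to the two kinds of moments, because
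$$\mathbb E_{P_z}e^{t\cdot Wx}=e^{q_{\theta_z}(t)},\qquad \mathbb E_{P_z}[(u\cdot x)e^{t\cdot Wx}]=(u\cdot\mu_z+t^\top W\Sigma_zu)\,e^{q_{\theta_z}(t)}.\tag{1}$$

### 3.2 Our Isolation Result

Let $f_{A,g}=\sum_{j\in A}Q_j(-\nabla)\varphi_{m_j,V_j+g^2I}$. This is the signed density with Laplace transform $F_A(t)e^{g^2t\cdot t/2}$. It is the part $A$ of the sum, blurred at scale $g$.

**Theorem 1.** *Let $F$ be a Gaussian sum whose nodes lie in the unit ball and satisfy $V_j\succeq0$. If $0<g\le1$ and $A$ is $g$-isolated, then*
$$\|f_{A,g}\|_{L^1}\le C_{N,d}\;g^{-\nu}\,[F]_\nu .$$

Nothing is assumed about distances inside $A$ or inside its complement. The factor $g^{-\nu}$ appears only once, however many scales the nodes occupy.

## 4 Optimizing Worst-Group Risk

In Section 4.1, we show that the autoencoder moments determine a GroupDRO update. Section 4.2 turns this into an algorithm, and Section 4.3 states its guarantee.

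### 4.1 Simulating GroupDRO

For a nonempty set $S\subseteq S_y$, let $p_S=\sum_{z\in S}p_z$ and $P_S=p_S^{-1}\sum_{z\in S}p_zP_z$. Its smoothed risk and gradient are
$$R^g_S(W)=\mathbb E_{P_S}\,\ell_y(Wx+g\zeta),\qquad \nabla R^g_S(W)=\mathbb E_{P_S}[\nabla\ell_y(Wx+g\zeta)\,x^\top].$$
Hats denote the same quantities for a second model $\hat P$. Within each class of $\hat P$, join two subclasses if their nodes are at distance at most $2kg$. Call the connected components **blocks**.

**Theorem 2.** *Let $P,\hat P$ be admissible, $W\in\mathcal W$ and $0<g\le1$. Suppose that $\eta=\Delta_W(P,\hat P)\le cpg^{4k-2}$. Then $|R(W)-\hat R(W)|\le Cg$. Moreover, for every block $\hat S$ there is a nonempty set $S$ of true subclasses of the same class such that*
$$\max_{z\in S,\,z'\in\hat S}|R_z(W)-\hat R_{z'}(W)|\le Cg,\qquad \|\nabla R^g_S(W)-\nabla\hat R^g_{\hat S}(W)\|_F\le\frac{C\eta}{p\,g^{4k-1}} .$$

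Take $\hat S$ to be the block containing the worst subclass of $\hat P$. Its gradient then approximates the gradient on a union of nearly worst true subclasses. No constant depends on $D$, and the losses need not be convex. The model $\hat P$ may be very far from $P$: ours will be supported on a subspace of constant dimension.

### 4.2 Decoder Descent

Fix $g\in(0,1]$. Set $T=\lceil g^{-2}\rceil$, $n_0=\lceil Dp^{-2}g^{-8k}\rceil$ and $W_1=0$. For $t=1,\dots,T$:

1. **Encode.** Estimate the autoencoder moments at $W_t$ from $n_0$ fresh samples per class.
2. **Fit.** Let $U$ be the span of the rows of $W_t$ and the estimated vectors $b_{y,\alpha}$. Among admissible models supported on $U$, find a model $\hat P$ that minimizes the largest discrepancy from the estimated moments, up to an additive $pg^{4k}$.
3. **Select.** Estimate the risk of each subclass of $\hat P$ from $T$ synthetic draws. Let $\hat S$ be the block of the subclass with the largest estimate, and let $y$ be its class.
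4. **Step.** Draw $\tilde x\sim\hat P_{\hat S}$ and put $G_t=\nabla\ell_y(W_t\tilde x+g\zeta)\tilde x^\top$. Let $W_{t+1}$ be the projection of $W_t-G_t/\sqrt T$ onto $\mathcal W$.

The output is $\bar W=T^{-1}\sum_tW_t$. Since $\dim U\le d+K\binom{4k-1+d}{d}$, the size of the fitting problem does not grow with $D$.

### 4.3 Our Robustness Result

**Theorem 3.** *Let the losses be convex. On every admissible model, decoder descent satisfies*
$$\mathbb E\,R(\bar W)-\min_{W\in\mathcal W}R(W)\le Cg .$$
*Hence, for $\epsilon\le1$, expected excess worst-group risk $\epsilon$ is attained without subclass labels from*
$$n\le C\,D\,p^{-2}\epsilon^{-8k-2}$$
*samples, in a single pass of at most $CnD$ operations.*

The comparator is the population optimum of GroupDRO with the true subclasses. A suitable choice of loss also controls classification error.

**Corollary 1.** *Let $y=\pm1$ and $d=1$. Fix a target error $e_0\in(0,\frac12)$ and a margin $\gamma\in(0,1]$. Suppose some $|w^\star|\le1$ has $P_z(y\,w^\star\cdot x<\gamma)\le e_0$ for all $z$. Then $C_{k,e_0}Dp^{-2}\gamma^{-8k-2}$ samples and linear time suffice to find, with probability at least $0.9$, a vector $w$ with $P_z(y\,w\cdot x\le0)\le e_0$ for all $z$.*

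If all $\Sigma_z\succeq\sigma^2I$, the margin error of a unit vector exceeds its error by at most $\gamma/\sigma$. Any target below $\frac12$ and strictly above the optimal worst-group error is then attainable. Appendix D treats approximately Gaussian subclasses.

## 5 Separating Robustness from Transfer

In Section 5.1, we show that transfer and recovery admit no comparable algorithm. In Section 5.2, we bound the sample size from below. Section 5.3 summarizes the comparison.

### 5.1 The Cost of Transfer

A *statistical query* with tolerance $\tau$ names a class $y$ and a function $\phi:\mathbb R^D\to[-1,1]$. The oracle returns any value within $\tau$ of $\mathbb E_{P_y}\phi$. An algorithm making $N_q$ such queries has *cost* $N_q/\tau$.

**Theorem 4.** *Fix $k\ge2$ and $\delta\in(0,1)$. There are $p,c,C>0$, depending only on $k$ and $\delta$, and admissible class distributions $P^u$ with $k$ subclasses, indexed by unit vectors $u\in\mathbb R^D$, with the following properties.*

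1. *The encoder $x\mapsto u\cdot x$ has a probe with accuracy at least $1-\delta$ on every subclass.*
2. *Let one class follow $P^u$ with $u$ uniformly random, and fix the other classes arbitrarily. Let an algorithm of cost $\mathsf{cost}$ output a measurable encoder $f:\mathbb R^D\to\mathbb R^{d'}$ with $1\le d'\le cD$. For some valid oracle, with probability at least $1-C\,\mathsf{cost}\cdot D^{-k/2}-Ce^{-cD}$, every probe on $f$ has accuracy at most $1/k+\delta$, averaged over the $k$ subclasses.*

The distributions $P^u$ are those of Diakonikolas, Kane and Stewart [5]. The probe may depend on $u$, so unlimited fine labels do not help once the encoder is fixed. One-hot encoders show that the theorem also covers every clustering into at most $cD$ clusters. The restriction on $d'$ has the right order, since the identity map transfers well.

### 5.2 The Cost in Samples

**Proposition 1.** *Fix $k\ge2$ and take the binary logistic loss. Let $D\ge2$, and let $p$ and $\epsilon$ be small enough in terms of $k$. Any learner with expected excess worst-group risk at most $\epsilon$ on all admissible models needs*
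$$n\ge c\max\{D,\ \epsilon^{-(8k-4)}\}$$
*samples. The bound $cD$ holds even with subclass labels.*

The exponent $8k-4$ is already known for estimating mixture parameters [9, 12]. The proposition shows that learning a robust classifier cannot avoid it.

### 5.3 Overall Takeaways

For fixed $k,p,\epsilon$, decoder descent can be run with statistical queries at cost $O(D^2)$ (Appendix C.2). Transfer and recovery cost $\Omega(D^{k/2})$. The tasks therefore separate for $k\ge5$, and no fixed polynomial bounds the gap as $k$ grows.

Recovery requires finding a direction along which subclasses differ. Robustness only requires noticing whether they differ under the current classifier, and knowing how to respond. The code gives the first piece of information and the decoder gives the second.

## 6 Related Work and Discussion

We summarize related work here and expand on it in Appendix A. Our setting comes from work on hidden subclasses [1–3] and relates to other guarantees without group labels [17–19]. Our techniques draw on mixture estimation [7–13], moment descent [14, 15], inverse regression [16], and statistical queries [5, 23].

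For Gaussian subclasses, missing subclass labels worsen the dependence on accuracy, while the sample size stays linear in the dimension. This result has limits. The constant $C$ comes from a compactness argument and is not explicit. Global optimality needs a convex loss, and the hardness result concerns statistical query algorithms. We report no experiments and do not analyze the particular method of [1]. Our results show that the mismatch observed there reflects a real difference between the two tasks.

# Appendix

Appendix A discusses related work and Appendix B lists notation. Appendix C contains the proofs, Appendix D an extension, and Appendix E the auxiliary lemmas.

## A Related Work

**Robustness without group labels.** The closest result is Theorem 1 of Sohoni et al. [2], which gives a rate $\tilde O(n^{-1/2})$ for distinct Gaussian subclasses. It uses the density estimator of [4], which is not computationally efficient. By Proposition 1, that rate also cannot hold uniformly over admissible models.

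Optimizing over all sufficiently large subpopulations [18, 19] targets a more conservative objective, whose minimizer can differ from that of $R$. Other methods infer groups from errors or from a fitted mixture [20, 21]. Dai et al. [17] show that calibration on latent components can be statistically easier than clustering, a message close to ours. Calibration can be imposed on all candidate groups at once, whereas adding candidate groups changes the worst-group optimum.

**Mixture estimation.** Counting sign changes through the heat equation is due to Kalai, Moitra and Valiant [7, 8], and Lemma 1 extends their count to linear prefactors. Grouping components across scales appears in [8, 10], and projecting empirical moments onto valid ones appears in [11]. The minimax exponent $8k-4$ for location-scale mixtures is established in [9] for $k=2$ and in [12] generally. Bounds on the total weight of a group of nearby components appear in [13]. Theorem 1 is in this tradition. Its $L^1$ conclusion with linear prefactors is what gives us gradients.

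**Descent from moments.** Li and Liang [14] and Chen, Li and Song [15] use one-dimensional mixtures to guide a high-dimensional descent. Their goal is to recover a component of a mixture of regressions. We optimize a function of all the components in a model where recovering them is hard. Regressing the input on a low-dimensional variable is the idea of sliced inverse regression [16]. Implementing first-order methods with statistical queries follows [23].

## B Glossary

| Symbol | Meaning |
|---|---|
| $D,\ d,\ K$ | Input dimension, code dimension, number of classes |
| $k,\ p$ | Bounds on the number and weight of subclasses in a class |
| $R_z,\ R,\ R_S^g$ | Subclass risk, worst-group risk, smoothed risk on $S$ |
| $a_{y,\alpha},\ b_{y,\alpha},\ \Delta_W$ | Autoencoder moments and their discrepancy |
| $\theta,\ q_\theta,\ \rho$ | Node, its exponent, distance between nodes |
| $N,\ r,\ \nu$ | Number of terms, prefactor degree, $2N-2+r$ |
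| $[F]_l$ | Largest Taylor coefficient of degree at most $l$, in modulus |
| $g$ | Resolution in the code |

## C Proofs

### C.1 Proofs for Section 3

**Proof of Theorem 1.** Let $C_0$ be the constant of Lemma 3, and fix $\beta\in(0,\frac13]$ with $C_0\beta^2\le\frac18$. Apply Lemma 4 at resolution $\beta g$. Its cells have diameter less than $g$, so $A$ is a union of cells. It suffices to bound $f_{B,g}$ for one cell $B$.

The function $H_B$ of Lemma 4 is a Gaussian sum with nodes in the unit ball. Apply Lemma 3 to it, taking all of its terms. Then $J(t)=H_B(\beta t)=F_B(t/g)e^{-q_{\theta_B}(t/g)}$ satisfies
$$|J(t)|\le Me^{|t|^2/8}\quad(t\in\mathbb C^d),\qquad M=Cg^{-\nu}[F]_\nu .$$

Let $h$ have Fourier transform $\hat h(\xi)=\int e^{i\xi\cdot s}h(s)\,ds=J(i\xi)e^{-|\xi|^2/2}$. By Cauchy's estimates, the derivatives of $J(i\xi)$ of order at most $d+1$ are bounded by $CMe^{|\xi|^2/4}$. Those of $\hat h$ are therefore bounded by $CMe^{-|\xi|^2/8}$. Integration by parts gives $|h(s)|\le CM(1+|s|)^{-d-1}$, so $\|h\|_{L^1}\le CM$.

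The Fourier transform of $f_{B,g}$ is $\hat h(g\xi)e^{q_{\theta_B}(i\xi)}$. Thus $f_{B,g}$ is the convolution of $g^{-d}h(\cdot/g)$ with a Gaussian probability measure, and $\|f_{B,g}\|_{L^1}\le CM$. ∎

### C.2 Proofs for Section 4

**Proof of Theorem 2.** We first note that risk is Lipschitz in the node. If $V,V'\succeq0$ and $\|V-V'\|_{\rm op}\le s^2$, then $V\preceq(V'^{1/2}+sI)^2$. Operator monotonicity of the square root and symmetry give $\|V^{1/2}-V'^{1/2}\|_{\rm op}\le s$. Hence
$$|\mathbb E\ell_y(m+V^{1/2}\zeta)-\mathbb E\ell_y(m'+V'^{1/2}\zeta)|\le(1+\sqrt d)\,\rho(\theta,\theta').\tag{2}$$

Fix a class $y$ and a unit vector $u\in\mathbb R^D$. Define
$$F^0(t)=(\mathbb E_{P_y}-\mathbb E_{\hat P_y})\,e^{t\cdot Wx},\qquad F^u(t)=(\mathbb E_{P_y}-\mathbb E_{\hat P_y})\,[(u\cdot x)e^{t\cdot Wx}].$$
By (1), these are Gaussian sums with $N=2k$, and with $r=0$ and $r=1$ respectively. Each has one term per true or fitted subclass. Also $[F^0]_{4k-2}\le\eta$ and $[F^u]_{4k-1}\le\eta$.

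*Matching nodes.* Let a $g$-isolated set $A$ consist of true subclasses $S$ and fitted subclasses $\hat S$. For $F^0$, the integral of $f_{A,g}$ is $p_S-\hat p_{\hat S}$. For small enough $c$, Theorem 1 gives
$$|p_S-\hat p_{\hat S}|\le C\eta g^{-(4k-2)}<p.\tag{3}$$
Join two terms when their nodes are at distance less than $g$, and call the connected components *pieces*. Each piece is $g$-isolated and has diameter less than $2kg$. By (3), each contains both a true and a fitted subclass. Applying this to every class and using (2) gives $|R(W)-\hat R(W)|\le Cg$.

*Choosing $S$.* The fitted subclasses in one piece lie in a single block. Given a block $\hat S$, let $A$ be the union of the pieces meeting it. Then $A$ is $g$-isolated and its fitted subclasses are exactly $\hat S$. Let $S\ne\emptyset$ be its true subclasses. The diameter of $A$ is at most $2k(k+1)g$, so (2) gives the claim about risks.

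*Comparing gradients.* Write $\Gamma=\nabla R_S^g(W)$ and $\hat\Gamma=\nabla\hat R^g_{\hat S}(W)$. Comparing Laplace transforms shows that, for $F^u$, the function $f_{A,g}$ is the density of the signed measure
$$E\mapsto(p_S\mathbb E_{P_S}-\hat p_{\hat S}\mathbb E_{\hat P_{\hat S}})\big[(u\cdot x)\mathbf 1\{Wx+g\zeta\in E\}\big].$$
Since $|\nabla\ell_y|\le1$ almost everywhere, Theorem 1 gives
$$|(p_S\Gamma-\hat p_{\hat S}\hat\Gamma)u|=\Big|\int\nabla\ell_y(s)f_{A,g}(s)\,ds\Big|\le C\eta g^{-(4k-1)} .$$
The set $A$ does not depend on $u$, so this bounds the operator norm. Every admissible subclass has $\mathbb Exx^\top\preceq2I$, so $\|\Gamma\|_{\rm op}\le\sqrt2$. Now write
$$\hat p_{\hat S}(\Gamma-\hat\Gamma)=(p_S\Gamma-\hat p_{\hat S}\hat\Gamma)+(\hat p_{\hat S}-p_S)\Gamma ,$$
and use (3), $\hat p_{\hat S}\ge p$ and $\|\cdot\|_F\le\sqrt d\,\|\cdot\|_{\rm op}$. ∎

**Proof of Theorem 3.** *Fitting error.* Let $e_t$ be the largest error of an estimated moment in round $t$. For every coordinate $i$ we have $\mathbb E[(Wx)^{2\alpha}(1+x_i^2)]\le C$. The samples are fresh, so
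$$\mathbb Ee_t\le C\sqrt{D/n_0}\le Cpg^{4k}.$$
Project the true model orthogonally onto $U$. The result is admissible. It has the same $a_{y,\alpha}$, because $U$ contains the rows of $W_t$. Its vectors $b_{y,\alpha}$ are the projections of the true ones, so they are no farther from the estimates, which lie in $U$. This candidate therefore has discrepancy at most $e_t$. It follows that
$$\eta_t:=\Delta_{W_t}(P,\hat P)\le2e_t+pg^{4k},\qquad\mathbb E\eta_t\le Cpg^{4k}.$$

*Selection error.* Let $\kappa_t$ be $\hat R(W_t)$ minus the fitted risk of the selected subclass. Within a subclass the loss has variance at most $\operatorname{tr}(W_t\hat\Sigma W_t^\top)\le1$. Hence $\mathbb E\kappa_t\le2Kk/\sqrt T\le Cg$.

*One round.* Let $\hat\Gamma_t=\nabla\hat R^g_{\hat S}(W_t)$. This is the conditional mean of $G_t$ given everything before Step 4. We claim that, for all $W\in\mathcal W$,
$$R(W_t)-R(W)\le\langle\hat\Gamma_t,W_t-W\rangle+\kappa_t+Cg+\frac{C\eta_t}{pg^{4k-1}} .\tag{4}$$
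If $\eta_t>cpg^{4k-2}$, this holds for large $C$, because $R$ is $\sqrt2$-Lipschitz and $\|\hat\Gamma_t\|_F\le\sqrt{2d}$. Otherwise take $S$ from Theorem 2. Smoothing changes a risk by at most $g\sqrt d$, so $R_S^g(W_t)\ge R(W_t)-\kappa_t-Cg$. By convexity,
$$R(W)+g\sqrt d\ \ge\ R_S^g(W)\ \ge\ R^g_S(W_t)+\langle\nabla R_S^g(W_t),W-W_t\rangle .$$
The gradient bound of Theorem 2 now gives (4).

*Summing.* Expanding $\|W_t-G_t/\sqrt T-W\|_F^2$ and telescoping gives
$$\sum_t\langle G_t,W_t-W\rangle\le\frac{\sqrt T}2+\frac1{2\sqrt T}\sum_t\|G_t\|_F^2 .$$
Here $\mathbb E\|G_t\|_F^2\le\mathbb E|\tilde x|^2\le C$, since $\dim U\le C$. Take $W$ to be a minimizer of $R$, average (4) over $t$, and use the convexity of $R$. The expected excess risk is at most $C/\sqrt T+Cg\le Cg$.

*Running time.* Step 1 costs $Cn_0D$. Steps 3 and 4, together with finding an orthonormal basis of $U$, cost $C(T+D)$.

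For Step 2, enumerate the number $j\le\min(k,1/p)$ of subclasses in each class. Write the weights as $p+(1-jp)w_i$ with $w$ in the simplex. In the basis of $U$, the parameters then range over a fixed convex body of bounded dimension, and the moments are polynomials in them. By the Tarski–Seidenberg theorem, a fixed quantifier-free formula decides whether a given box contains an admissible point with discrepancy below a given level. Each such test costs $C$ operations.

Bisect on the level, whose relevant range has length at most $C$, and then on the coordinates. After $C\log(2/(pg))$ tests, this locates a near-minimizer to within $cpg^{4k}$. A contraction of the same order toward an interior point restores admissibility, and the moments are Lipschitz in the parameters. The total over all rounds is at most $CnD$. ∎

**Statistical query implementation.** Only Step 1 touches the data. It estimates $CD$ scalar means per round, each of a variable with second moment at most $C$. Clip each variable at $\pm\sqrt{n_0}$, divide by $\sqrt{n_0}$, and query with tolerance $1/n_0$. The clipping bias and the rescaled oracle error are both at most $C/\sqrt{n_0}$. Thus $e_t\le C\sqrt{D/n_0}$, and the proof above applies. The cost is at most $CDTn_0\le CD^2p^{-2}g^{-8k-2}$.

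**Proof of Corollary 1.** Choose $b>0$ with $\Pr(\zeta\le-b)=e_0$. Put
$$\lambda=\frac{\mathbb E(b+\zeta)_-}{\mathbb E(b+\zeta)_+}\in(0,1),\qquad\psi(s)=\max(-s,-\lambda s),\qquad\ell_y(s)=\psi(ys).$$
The function $\psi$ is convex, 1-Lipschitz and positively homogeneous, with slope at most $-\lambda$. By the choice of $\lambda$, we have $\mathbb E\psi(b\sigma+\sigma\zeta)=0$ for all $\sigma\ge0$.

Let $X\sim\mathcal N(m,\sigma^2)$. If $\Pr(X<\gamma)\le e_0$, then $m\ge b\sigma+\gamma$, so $\mathbb E\psi(X)\le-\lambda\gamma$. If $\mathbb E\psi(X)<0$, then $m>b\sigma$, so $\Pr(X\le0)\le e_0$.

The first implication gives $\min R\le-\lambda\gamma$. Apply Theorem 3 with $\epsilon=\lambda\gamma/10$. By Markov's inequality, the output has $R(w)<0$ with probability at least $0.9$. The second implication finishes the proof. ∎

### C.3 Proofs for Section 5

**Proof of Theorem 4.** Take the $k$-point Gauss–Hermite rule, with points $t_z$ and positive weights $p_z$. It matches the moments of $\mathcal N(0,1)$ through order $2k-1$. Let $P_z^u$ be $\mathcal N(\sqrt{1-\sigma^2}\,t_z,\sigma^2)$ along $u$, and independently standard Gaussian on $u^\perp$. Let $P^u=\sum_zp_zP_z^u$. Its marginal along $u$ also matches those moments.

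Dividing $x$ by a constant makes the model admissible, and we ignore this scaling. For small $\sigma>0$, the nearest-mean probe proves part 1.

Let $L_z^u$ and $L^u$ be the densities of $P_z^u$ and $P^u$ relative to $P_0=\mathcal N(0,I)$. Inner products are taken in $L^2(P_0)$. There is a $B\ge1$, independent of $D$, that bounds $\|L_z^u-1\|^2$ and $\|L^u-1\|^2$. Orthonormal Hermite polynomials satisfy $\langle h_j(u\cdot x),h_l(u'\cdot x)\rangle=\mathbf 1_{j=l}(u\cdot u')^j$. Therefore
$$|\langle L^u_z-1,L_z^{u'}-1\rangle|\le B|u\cdot u'|,\qquad|\langle L^u-1,L^{u'}-1\rangle|\le B|u\cdot u'|^{2k}.\tag{5}$$

*The encoder does not depend on $u$.* For a fixed query $\phi$, let $s(u)$ be the sign of $\langle\phi,L^u-1\rangle$. By (5),
$$\mathbb E_u|\langle\phi,L^u-1\rangle|\le\|\mathbb E_u[s(u)(L^u-1)]\|\le(B\,\mathbb E|u\cdot u'|^{2k})^{1/2}\le CD^{-k/2}.$$
Let the oracle answer queries to this class according to $P_0$ whenever that is valid, and answer all other queries exactly. Condition on the algorithm's randomness, and apply Markov's inequality to each query that it makes under $P_0$. Outside an event of probability $CN_q\tau^{-1}D^{-k/2}$, its output is the fixed encoder $f$ that it returns under $P_0$.

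*One set.* Fix a measurable set $E$ and a subclass $z$. Call $u$ bad if $|P_z^u(E)-P_0(E)|>\delta/2$. Suppose $J$ bad directions have pairwise inner products at most $\kappa=\delta^2/(8B)$ in modulus. Pairing $\mathbf 1_E$ with a signed sum of the functions $L_z^u-1$ and using (5) gives
$$J^2\delta^2/4\le BJ+BJ^2\kappa,$$
so $J\le8B/\delta^2$. Every bad direction has inner product above $\kappa$, in modulus, with some member of a maximal such family. By the spherical cap bound, bad directions have probability at most $2Je^{-\kappa^2D/2}$.

*All probes.* Each decision region is an intersection of $k-1$ preimages under $f$ of halfspaces. These preimages have VC dimension at most $d'+1$. A class of VC dimension $v$ has an $L^1(P_0)$ net of radius $\varepsilon$ and size at most $e(v+1)(2e/\varepsilon)^v$ [25]. The decision regions therefore have a net of radius $\delta^2/(4B)$ and size $e^{Cd'}$.

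By Cauchy–Schwarz, passing to the net changes $P_z^u(E)-P_0(E)$ by at most $\delta/2$. For $d'\le cD$, a union bound shows that, with probability at least $1-Ce^{-cD}$, we have $P_z^u(E)\le P_0(E)+\delta$ for all regions $E$ and all $z$. The regions $E_z$ of a probe partition $\mathbb R^D$, so $k^{-1}\sum_zP^u_z(E_z)\le1/k+\delta$. ∎

**Proof of Proposition 1.** The loss is $\ell(y\,w\cdot x)$ with $\ell(s)=\log(1+e^{-s})$. It satisfies
$$\log2-s/2\le\ell(s)\le\log2-s/2+s^2/8.\tag{6}$$

*Dimension.* Let $P_y=\mathcal N(yu,I)$ with $u$ uniform on $\{\pm D^{-1/2}\}^D$. Subclass labels carry no information here. With $Y=\sum_{i\le n}y_ix_i$, the posterior mean of $u_j$ is $D^{-1/2}\tanh(Y_j/\sqrt D)$. For $n\le D$, the posterior mean of $u$ has expected squared norm at most $\mathbb EY_1^2/D\le2n/D$. Hence $\mathbb E[w\cdot u]\le\sqrt{2n/D}$ for any output $w$.

By (6), $R(w)\ge\log2-w\cdot u/2$ and $R(u)\le\log2-\frac14$. The expected excess risk is thus at least $\frac14-\sqrt{n/(2D)}$.

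*Accuracy.* Take $Z_0,Z_1$ from Lemma 5, with smallest component means $m_0\ne m_1$. For small $h>0$, let $X_i=hZ_i+\zeta$ have density $f_i$. For $v>0$, the ratio $\varphi_{hm,1+h^2v}/\varphi_{0,1}$ is at least $(1+h^2v)^{-1/2}e^{-m^2/(2v)}$. Hence $f_0\ge c\varphi_{0,1}$. The Hermite expansion and the bound $(\mathbb EZ_i^j)^2\le C^jj!$ give
$$\chi^2(f_1\|f_0)\le C\sum_{j\ge4k-2}\frac{h^{2j}(\mathbb EZ_0^j-\mathbb EZ_1^j)^2}{j!}\le Ch^{8k-4}.$$

In model $i$, class $+1$ has $x=\frac12(1+X_i,1,0,\dots,0)$ and class $-1$ has $x=\frac12(-1+\zeta,1,0,\dots,0)$. Both models are admissible. We claim that every $w$ has excess risk at least $ch$ in one of them.

By (6), averaging over the two classes gives $R(w)\ge\log2-w_1/4-O(h)$. The first basis vector has risk at most $\log2-\frac3{16}+O(h)$. This proves the claim when $w_1\le\frac12$.

For $w_1>\frac12$, put $\Psi(a,b)=\mathbb E\,\ell\big((a(1+\zeta)+b)/2\big)$. On bounded sets $\partial_b\Psi\le-c$. Since $\ell''$ is bounded, the worst-group risk in model $i$ is
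$$\Psi\big(w_1,\ \min\{w_2+hw_1m_i,\,-w_2\}\big)+O(h^2).$$
The second argument equals $hw_1m_i/2-|w_2+hw_1m_i/2|$. For at least one $i$, the absolute value is at least $h|m_0-m_1|/8$. Replace $w$ by $(w_1,-hw_1m_i/2,0,\dots,0)$, rescaled by $1-O(h^2)$ to lie in $\mathcal W$. This lowers the risk in model $i$ by $ch-O(h^2)$, which proves the claim.

If $n\le ch^{-(8k-4)}$, the two sample distributions are within total variation $\frac12$. The expected excess risk is then at least $c'h$ in one of the models. Taking $h$ to be a large constant multiple of $\epsilon$ finishes the proof. ∎

## D Additional Theoretical Results

The guarantee is stable when subclasses are only approximately Gaussian.

**Corollary 2.** *Let the losses be convex, and let $P'$ have the same subclass weights as an admissible model $P$. Suppose that, for every subclass and every unit vector $u$:*

- *the moments of $u\cdot x$ through order $4k$ differ by at most $\omega$ between $P'$ and $P$;*
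- *the subclass risks differ by at most $\omega$ on $\mathcal W$;*
- *$\mathbb E_{P'_z}(u\cdot x)^{8k}\le M$.*

*On data from $P'$, decoder descent has expected excess worst-group risk at most $C_M\big(g+\omega p^{-1}g^{1-4k}\big)$, where $C_M$ depends on $M,k,d,K$. For $0<\omega\le p$, a suitable $g$ makes this $2C_M(\omega/p)^{1/(4k)}$.*

*Proof.* By polarization, $\Delta_W(P,P')\le C\omega$ for all $W$. By Hölder's inequality, the expected sampling error is at most $C_M\sqrt{D/n_0}$. The proof of Theorem 3 therefore applies to $P$ with $\mathbb Ee_t\le C_M(pg^{4k}+\omega)$. Passing from the risks of $P$ to those of $P'$ costs $2\omega$. ∎

## E Auxiliary Lemmas

In Lemmas 1–4, the parameters $N,r,\nu$ are those of Definition 1, and $C$ depends only on $N$ and $d$.

We use the following independence fact. A finite sum $\sum_\theta Q_\theta e^{q_\theta}$, with distinct nodes and polynomial coefficients, vanishes identically only if every $Q_\theta=0$. Indeed, along a generic real ray one nonzero term dominates all the others.

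**Lemma 1.** *Let $f=\sum_{j=1}^N(a_j+b_j\partial)\varphi_{m_j,v_j}$ on $\mathbb R$, with all $v_j>0$, and with all $b_j=0$ if $r=0$. Then $f$ has at most $2N-2+r$ sign changes.*

*Proof.* An upper bound on the number of sign changes passes to pointwise limits. Also, convolving a bounded piecewise continuous function with a Gaussian does not increase its number of sign changes [24, Chapter 5].

We induct on $N$. The case $N=1$ is clear. By perturbation, assume that $v_N$ is strictly the smallest variance, and put $h=\sum_{j<N}(a_j+b_j\partial)\varphi_{m_j,v_j-v_N}$. If $h\equiv0$, then $f$ is a single term. Otherwise $h$ is analytic and nonzero, so after perturbing $m_N$ we may assume $h(m_N)\ne0$.

Let $h_\delta$ equal $h$ outside $[m_N-\delta,m_N+\delta]$. On the left and right halves of this interval, let it equal $a_N/(2\delta)+b_N/\delta^2$ and $a_N/(2\delta)-b_N/\delta^2$ respectively. For small $\delta$, we have inserted two constant pieces into a region where $h$ has one sign. This adds at most two sign changes. Finally, $h_\delta*\varphi_{0,v_N}\to f$ pointwise. ∎

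Say that entire functions $G_n$ converge *tamely* if they converge locally uniformly and $|G_n(t)|\le Me^{M|t|^2}$ on $\mathbb C^d$, for some $M$ independent of $n$.

**Lemma 2.** *Let $F_n\not\equiv0$ be Gaussian sums with a fixed number of terms and convergent nodes. For each limiting node $\theta$, let $F_{n,\theta}$ be the sum of the terms whose nodes tend to $\theta$. Along a subsequence there are $a_n>0$ and real polynomials $Q_\theta$, not all zero, such that $F_{n,\theta}/a_n\to Q_\theta e^{q_\theta}$ tamely for every $\theta$.*

*Proof.* We induct on the number of terms, passing to subsequences freely.

*At least two limiting nodes.* Each $F_{n,\theta}$ has fewer terms than $F_n$. It is either identically zero for all $n$, or it has a normalizer $a_{n,\theta}$ by induction. Take $a_n=\max_\theta a_{n,\theta}$, along a subsequence on which all the ratios $a_{n,\theta}/a_n$ converge. At least one ratio tends to $1$.

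*One limiting node.* Divide by the exponential in the first term, which converges tamely. We may then assume that the first node is $0$. Let $\lambda_n\to0$ be the largest distance of a node from $0$. If $\lambda_n=0$ infinitely often, then along a subsequence $F_n$ is a polynomial of degree at most $r$, and $a_n=[F_n]_r$ works. This covers the base case.

Otherwise $G_n(t)=F_n(t/\lambda_n)$ has nodes in the unit ball, one at $0$ and one at distance $1$. The previous case and independence give $b_n>0$ with $G_n/b_n\to G\not\equiv0$ tamely. Choose $l$ with $[G]_l>0$, and put $a_n=[F_n]_l$. For large $n$ we have $a_n\ge\frac12[G]_l\,b_n\lambda_n^l$.

Let $T_l$ denote the Taylor polynomial of degree $l$. Tameness and Cauchy's estimates give $|G_n-T_lG_n|\le M'b_n|t|^{l+1}e^{M|t|^2}$. Substituting $\lambda_nt$ for $t$ yields
$$|F_n(t)-T_lF_n(t)|/a_n\le M''\lambda_n|t|^{l+1}e^{M|t|^2}.$$
The polynomials $T_lF_n/a_n$ have largest coefficient $1$ in modulus, so a subsequence converges to a nonzero polynomial. Then $F_n/a_n$ converges tamely to the same polynomial. ∎

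**Lemma 3.** *Let $F$ be a Gaussian sum with nodes in the unit ball. If $A$ is $1/N$-isolated, and in particular if $A$ contains all the terms, then*
$$|F_A(t)|\le Ce^{C|t|^2}[F]_\nu\qquad(t\in\mathbb C^d).$$

*Proof.* Otherwise there are $F_n,A_n,t_n$ with $|F_{n,A_n}(t_n)|>ne^{n|t_n|^2}[F_n]_\nu$. Pass to a subsequence on which the number of terms and $A_n=A$ are fixed and the nodes converge. The sum $F_{n,A}$ is nonzero and shares no node with the remaining terms, so $F_n\not\equiv0$.

Normalize as in Lemma 2. Then $F_n$ converges tamely to some $F=\sum_\theta Q_\theta e^{q_\theta}\not\equiv0$. By isolation, $F_{n,A}$ is a sum of some of the $F_{n,\theta}$, so it also converges tamely. The assumed inequality now forces $[F_n]_\nu\to0$. Hence $[F]_\nu=0$.

Choose a real unit vector $v$ such that $F$ does not vanish identically on $\mathbb Rv$. Let $M$ be a tameness constant for $F_n$. Let $f_n$ and $f$ be the functions on $\mathbb R$ with Fourier transforms
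$$F_n(i\xi v)e^{-(M+1)\xi^2}\qquad\text{and}\qquad F(i\xi v)e^{-(M+1)\xi^2}.$$
Each $f_n$ has the form in Lemma 1, and $f_n\to f$ pointwise by dominated convergence. Thus $f$ has at most $\nu$ sign changes.

The function $f$ is a nonzero real sum of polynomials times Gaussian densities. So there is a polynomial $\Pi$ of degree at most $\nu$, vanishing at the sign changes, with $\int\Pi f>0$. But $[F]_\nu=0$ implies that all moments of $f$ through order $\nu$ vanish. This is a contradiction. ∎

**Lemma 4.** *Let $F$ be a Gaussian sum with nodes in the unit ball, and let $0<g\le1$. Its terms can be partitioned into cells $B$, each with a node $\theta_B$ within distance $g$ of all its nodes, such that $H_B(t)=F_B(t/g)e^{-q_{\theta_B}(t/g)}$ satisfies*
$$[H_B]_\nu\le Cg^{-\nu}[F]_\nu .$$

*Proof.* We induct on the number of terms, keeping $N$ and $\nu$ fixed. Put
$$\lambda=\max\{g,\ \max_j\rho(\theta_j,\theta_1)\}\le2,\qquad G(t)=F(t/\lambda)e^{-q_{\theta_1}(t/\lambda)} .$$
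Then $G$ has nodes in the unit ball, and $[G]_\nu\le C\lambda^{-\nu}[F]_\nu$. If $\lambda=g$, a single cell suffices. This covers the base case.

Otherwise, the distances of the nodes of $G$ from the origin include $0$ and $1$. Two consecutive distances therefore differ by at least $1/N$. Cutting there splits the terms into two nonempty $1/N$-isolated sets. For each such set $A$, Lemma 3 and Cauchy's estimates give $[G_A]_\nu\le C[G]_\nu$.

Apply the induction hypothesis to $G_A$ at resolution $g/\lambda$. The resulting functions are exactly the $H_B$, and
$$[H_B]_\nu\le C(g/\lambda)^{-\nu}\lambda^{-\nu}[F]_\nu=Cg^{-\nu}[F]_\nu .$$
The recursion has depth at most $N$, so the constant stays bounded. ∎

**Lemma 5.** *For every $k\ge2$, there are two univariate mixtures of $k$ nondegenerate Gaussians whose moments agree through order $4k-3$ and whose smallest component means differ.*

*Proof.* *Two components.* We use the scalar coordinates $\alpha,\beta,\gamma$ of [9]. A centered mixture has distinct component means given by the roots of $m^2-\beta m-\alpha$, with $\alpha>0$. The parameter $\gamma$ is the difference of the variances divided by the difference of the means. The cumulants of orders 3 to 5 are
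$$\begin{aligned}\kappa_3&=\alpha(\beta+3\gamma),\\ \kappa_4&=\alpha\big((\beta+3\gamma)^2-6\gamma^2-2\alpha\big),\\ \kappa_5&=\alpha(\beta^3+10\beta^2\gamma+15\beta\gamma^2-8\alpha\beta-20\alpha\gamma).\end{aligned}$$
For small $\alpha$, the equations $\kappa_3=1$ and $\kappa_4=0$ have two branches of solutions:
$$\alpha\gamma=\pm\sqrt{(1-2\alpha^3)/6},\qquad\alpha\beta=1-3\alpha\gamma .$$
On each branch, $\alpha^2\kappa_5$ is analytic at $\alpha=0$, with value $-2\pm4/\sqrt6<0$. So each branch attains every sufficiently negative value of $\kappa_5$, at a point where $d\kappa_5/d\alpha\ne0$.

Choose one such value and a common large total variance. This gives two mixtures whose moments agree through order 5. As $\alpha\to0$, we have $\beta\to-\infty$ on one branch and $\beta\to+\infty$ on the other. Hence the smallest and the largest of the four means are each attained only once.

The Jacobian of $(\kappa_3,\kappa_4)$ in $(\beta,\gamma)$ is $-12\alpha^2\gamma\ne0$. Together with $d\kappa_5/d\alpha\ne0$, this shows that $(\kappa_3,\kappa_4,\kappa_5)$ are local coordinates. Mass, mean and total variance can be varied independently of them. Thus the six parameters $\vartheta$ of the first mixture, with unnormalized weights, map to its moments of orders $0,\dots,5$ with invertible Jacobian.

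Let $F_\vartheta$ be the difference of the two Laplace transforms, and let $[t^l]$ extract a Taylor coefficient. At our point $\vartheta_0$, Lemma 3 with $N=4$ and $r=0$, applied after rescaling, shows that $[t^6]F_{\vartheta_0}\ne0$. Translate both mixtures so that $[t^7]F_{\vartheta_0}=0$. Reflect them if necessary so that the smallest mean is negative.

*More components.* Let $J=2k-4$, and consider
$$F_\vartheta(t)+\omega^3\sum_{j=1}^Jc_j\exp(m_jt+jt^2/\omega).$$
Require its Taylor coefficients through order $4k-3$ to vanish. For $3\le i\le J+2$, multiply the equations of orders $2i$ and $2i+1$ by $\omega^{i-3}$. The system is then polynomial in $(\vartheta,c,m,\omega)$. At $\omega=0$ it reads $[t^l]F_\vartheta=0$ for $l\le5$, together with
$$\sum_jc_jj^i=-6\cdot\mathbf 1_{i=3}\,[t^6]F_\vartheta,\qquad\sum_jc_jm_jj^i=-6\cdot\mathbf 1_{i=3}\,[t^7]F_\vartheta\qquad(3\le i\le J+2).$$
By Lagrange interpolation, a solution is
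$$\vartheta=\vartheta_0,\qquad m_j=0,\qquad c_jj^3=-6\,[t^6]F_{\vartheta_0}\prod_{l\ne j}\frac l{l-j}.$$
The $c_j$ are nonzero and alternate in sign. The Jacobian in $(\vartheta,c,m)$ is block triangular. Its diagonal blocks are the invertible block above and two rescaled Vandermonde matrices.

The implicit function theorem gives a nearby solution for small $\omega>0$. It has $k$ positive and $k$ negative terms, with equal total masses. The added means are close to $0$, so the smallest mean still belongs to a single term. Normalizing the positive terms and the negative terms gives the two mixtures. ∎
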